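# Optimal Sharpness-aware Acceleration of Orthogonalized Momentum in a River Valley

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sharpness-aware Orthogonalized Momentum Algorithm (SOMA) runs Muon on gradients taken at perturbed weights. Its convergence bound is the same for all perturbation directions and worsens with the radius $\rho$. In experiments with heavy-tailed noise, however, the perturbation improves optimization. We determine how large such an improvement can be on river-valley objectives. These are the sum of an isotropic quadratic of curvature $L$ on a single-row block (the valley) and a nearly flat function on a complementary block (the river). Throughout, the noise is additive, orthogonalization is exact, and hyperparameters are constant.

Under a bounded $p$-th noise moment, $p\in(1,2]$, no nonanticipating perturbation reduces the worst-case sample complexity of fully tuned Muon at accuracy $\varepsilon$ by more than $O((1+L\rho/\varepsilon)^{\min\{2,\,2p-1\}})$. At fixed radius, an explicit stale rule that knows the valley block and $L$ attains this order. A fixed radius can therefore remove the whole factor $\varepsilon^{-2}$ from Muon's complexity if and only if $p\ge 3/2$. We also analyze SOMA itself, for rotation-invariant $p$-stable noise ($1<p<2$) in a valley of dimension at least two. At every sufficiently small fixed radius, it beats every tuning of Muon on our hard instance by a factor $\Omega(\varepsilon^{-(2-p)})$.

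## 1 Introduction

Consider minimizing a smooth loss $f(W)$ over a weight matrix $W$ from stochastic gradients. Geetika et al. [1] combine Muon [2] with sharpness-aware minimization (SAM) [3] in the framework

$$
\overline G_t=\nabla f_{\mathcal B_t}(W_{t-1}+E_t),\qquad M_t=\beta M_{t-1}+\overline G_t,\qquad W_t=W_{t-1}-\eta\operatorname{Ortho}(M_t). \tag{1}
$$

Here $M_0=0$, the minibatch $\mathcal B_t$ has size $B$, and $\|E_t\|_{\rm op}\le\rho$. Their algorithm SOMA builds $E_t$ from the previous gradient and the momentum, so it needs no second gradient per step.

For $L$-smooth losses and noise with a bounded $p$-th central moment ($p$-BCM), their Theorem 1 gives the rate of Muon plus an error floor $O(L\rho)$. At $\rho=0$, this amounts to $O(\varepsilon^{-2}\varepsilon^{-p/(p-1)})$ samples for accuracy $\varepsilon$. The bound ignores the direction of $E_t$ and is smallest without a perturbation. Yet in their synthetic experiments, spectral perturbations lower the optimality gap of Muon by up to 40%, and they help most under the heaviest tails.

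This leaves three gaps. First, it is unknown how far the choice of $E_t$ can reduce the sample complexity of (1). Second, it is unknown whether a stale rule can attain that limit. Third, it is open whether SOMA has an advantage that survives retuning the step size, momentum and batch size of Muon. Over all smooth nonconvex losses in high dimension, Muon's rate is already optimal [9, 11, 12], so a gain has to come from the structure of the loss.

In this paper, we answer the three questions for river-valley objectives (Assumption 1) whose river has curvature at most $64\varepsilon^2/D$, where $D$ bounds the initial gap. Skewed noise along the river forces a long momentum memory. That memory makes the iterate oscillate across the valley and so limits the step size. A perturbation acts through the Hessian, so it can damp the oscillation and leave the river almost untouched.

With $n=(\sigma/\varepsilon)^{p/(p-1)}$ for noise level $\sigma$, and with $L,D,\sigma,\rho$ fixed as $\varepsilon\to0$, we prove the following.

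| Perturbation | Samples | Conditions |
|---|---|---|
| None (Muon, any tuning) | $\Omega(n\,\varepsilon^{-2})$ | $p$-BCM or $p$-stable valley noise |
| SOMA | $O(n\,\varepsilon^{-p})$ | $p$-stable valley noise, $p<2$, valley dimension $\ge2$, $0<\rho\le\min\{\sigma/L,\sqrt{D/L}\}$ |
| Best rule of radius $\rho>0$ | $\Theta(n\,\varepsilon^{-\max\{0,\,3-2p\}})$ | $p$-BCM noise; the rule knows the valley block and $L$ |

The lower bound in the last row holds on a convex $2\times2$ problem. It applies even to rules that know the objective and see the current minibatch.

## 2 Related Work

**Sharpness-aware optimization.** SOMA adapts the residual perturbation of Friendly SAM [7], and its relative MSOMA adapts the negative-momentum perturbation of [8]. Zhong et al. [4] study spectral SAM with Muon empirically. Zhai et al. [5] analyze momentum-guided perturbations for Muon. As in [1], their bound increases with $\rho$. Adly and Le [6] study stationarity floors of deterministic SAM. We know of no earlier lower bound that covers all perturbation rules of a given radius and is attained by one of them at a rate faster than Muon's.

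**Muon under heavy-tailed noise.** The worst-case complexity $\varepsilon^{-(3p-2)/(p-1)}$ is due to Zhang et al. [9]. Normalized methods attain it [10], and [11, 12] determine its dependence on the matrix dimensions. Tao et al. [13] give lower bounds specific to unperturbed Muon in fixed dimension. Our river uses the familiar noise that points the wrong way except on rare samples [9, 10, 20].

**Gradient transport.** The closest positive result is implicit gradient transport [14], which Cutkosky and Mehta [15] combined with normalized momentum. It is the rule $E_t=\frac{\beta}{1-\beta}(W_{t-1}-W_{t-2})$, and it cancels the lag of the momentum on quadratics. Within radius $\rho$, it gains at most $O(1+L\rho/\varepsilon)$ on our instance (Remark 1). Our rule has a strictly larger exponent for every $p>1$.

**Models and techniques.** The river-valley picture of language-model losses comes from Wen et al. [16], and we use a separable version of it. Our energy functions adapt the Hamiltonian of Chen et al. [17]. The analysis of SOMA uses the corrector method of stochastic approximation [18].

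## 3 Problem Formulation

**Notation and setup.** We write $|\cdot|$ for the Euclidean norm and $\operatorname{dir}(v)=v/|v|$, with $\operatorname{dir}(0)=0$. The map $\operatorname{Ortho}$ replaces every nonzero singular value by one. We split the weight matrix as

$$
W=\begin{pmatrix}u^\top&*\\ *&V\end{pmatrix},\qquad u\in\mathbb R^d .
$$

The loss depends only on the valley $u$ and the river $V$, and $r$ is the smaller dimension of $V$. Gradients and momenta are then block diagonal, and $\operatorname{Ortho}$ acts on each block separately.

**Perturbation rules.** Let $\mathcal F_t$ be generated by the first $t$ minibatches and any independent randomness of the rule. A rule has radius $\rho$ if $\|E_t\|_{\rm op}\le\rho$ always. It is *nonanticipating* if $E_t$ is $\mathcal F_t$-measurable. It is *stale* if, in addition, $E_t$ is $\mathcal F_{t-1}$-measurable for $t\ge2$.

**Valley coordinates.** The valley loss is $\frac L2|u-u^*|^2$. Put

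$$
x_t=L(u_t-u^*),\qquad \kappa=L\eta,\qquad a=L\rho,\qquad K=1/(1-\beta).
$$

Let $m_t$, $e_t/L$ and $\zeta_t$ be the valley parts of $M_t$, $E_t$ and the minibatch noise. Then $|e_t|\le a$, and the valley part of (1) reads

$$
m_t=\beta m_{t-1}+x_{t-1}+e_t+\zeta_t,\qquad o_t=\operatorname{dir}(m_t),\qquad x_t=x_{t-1}-\kappa o_t. \tag{2}
$$

**Summary and our motivation.** Equation (2) is a weakly damped oscillator driven by heavy-tailed noise, and the perturbation is a bounded force acting on it. We ask how large a step $\kappa$ this force can stabilize.

## 4 Algorithm

**SOMA.** For $\gamma\in(0,1]$, the rule of [1] is

$$
E_{t+1}=\rho\operatorname{Ortho}\big(\overline G_t-\gamma(1-\beta)M_t\big),\qquad E_1=\rho\operatorname{Ortho}(\nabla f_{\mathcal B_1}(W_0)).
$$

It does not use the block structure.

**Brake-and-Steer.** Our rule perturbs only the valley. Let $\bar g_i$ be the valley part of $\overline G_i$. Set $\hat x_0=0$ and

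$$
\hat x_t=Lu_t+\frac1t\sum_{i=1}^t(\bar g_i-Lu_{i-1}-e_i)=x_t+\frac1t\sum_{i=1}^t\zeta_i .
$$

The perturbation is

$$
e_{t+1}=\begin{cases}-\frac a2\operatorname{dir}(m_t)&\text{if }\beta|m_t|\ge a/2\quad\text{(brake)},\\[2pt] -\beta m_t+\frac a{16}\operatorname{dir}(\hat x_t)&\text{otherwise}\quad\text{(steer)}.\end{cases} \tag{3}
$$

Braking uses the direction of MSOMA. Steering cancels the remaining momentum and adds a SAM ascent step along the estimated gradient. The rule is stale and takes one gradient per step. It uses $L$ and the location of the valley block, but not $u^*$.

## 5 Convergence Analysis

**Definition 1 ($\varepsilon$-stationarity).** As in [1], a run attains $\varepsilon$-stationarity with $BT$ samples if

$$
\mathcal E_T:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_{t-1})\|_*\le\varepsilon .
$$

**Assumption 1 (River valley).** The loss is $f(W)=\frac L2|u-u^*|^2+g(V)$, with $f(W_0)-\inf f\le D$. The function $g$ may be nonconvex and satisfies $\|\nabla g(V)-\nabla g(V')\|_*\le L_0\|V-V'\|_{\rm op}$.

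**Assumption 2 ($p$-BCM noise).** The loss of a sample is $f(W)+\langle\xi,u\rangle+\langle Z,V\rangle$. The pairs $(\xi,Z)$ are i.i.d. and centered. For some $p\in(1,2]$, they satisfy $\mathbb E|\xi|^p\le\sigma^p$ and $\mathbb E(\sqrt r\|Z\|_F)^p\le\sigma^p$.

**Assumption 3 (Stable valley noise).** This is Assumption 2 with $p<2$ and with the moment bound on $\xi$ replaced by $\mathbb E\exp(i\langle v,\xi\rangle)=\exp(-\sigma^p|v|^p)$ for all $v$.

Noise satisfying Assumption 3 has tail index $p$, and it meets the moment condition of [1] for every exponent below $p$. We write

$$
n=\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}},\quad \Delta=\frac{LD}{\varepsilon^2},\quad A=\frac{L\rho}\varepsilon,\quad \theta=\min\{2,2p-1\},\quad \rho_{\max}=\min\Big\{\frac\sigma L,\sqrt{\frac DL}\Big\}.
$$

The leading term of the usual bound for Muon is $\Delta n$. Positive constants $c,C$, and those hidden in $\asymp$, depend only on $p$. Under Assumption 3 they may also depend on $d$ and $\gamma$.

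**Theorem 1 (Lower bound for all rules).** *Let $\rho\ge0$ and $0<\varepsilon\le\min\{\sigma,\sqrt{LD}\}/16$. Consider either of the following settings:*

*(a) Assumption 2, $d=1$, and nonanticipating rules;*

*(b) Assumption 3, any given $d\ge1$, and stale rules.*

*There is a convex problem in that setting which satisfies Assumption 1, has a scalar river and $L_0=64\varepsilon^2/D$, and has the following property. For all $\eta>0$, $\beta\in[0,1)$, $B$, $T$ and every rule of radius $\rho$,*

$$
\mathcal E_T\le\varepsilon\quad\Longrightarrow\quad BT\ge c\,\frac{\Delta n}{(1+A)^\theta}.
$$

**Theorem 2 (A matching stale rule).** *Let Assumptions 1 and 2 hold, and let $8\varepsilon/L\le\rho\le\rho_{\max}$. Run (1) with the rule (3) and*

$$
K=\big\lceil A^{\frac p{p-1}}\big\rceil,\quad B=\big\lceil(600\sigma/a)^{\frac p{p-1}}\big\rceil,\quad \eta=\frac{\varepsilon A^\theta}{LK},\quad T\ge\Big(1+\frac{|u_0-u^*|}\rho\Big)\frac{K\Delta}{A^\theta}.
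$$

*Then $\mathcal E_T\le C\varepsilon(1+L_0A^\theta/L)$. For the least such $T$,*

$$
BT\le C\Big(1+\frac{|u_0-u^*|}\rho\Big)\frac{\Delta n}{A^\theta}.
$$

**Corollary 1.** *Fix $p,L,D,\sigma$ and $\rho>0$, and let $\varepsilon\to0$. Consider the problems satisfying Assumptions 1 and 2 with $L_0\le64\varepsilon^2/D$. Optimize (1) over hyperparameters and nonanticipating rules of radius $\rho$. The number of samples needed for $\varepsilon$-stationarity on all these problems is*

$$
\Theta\Big(\varepsilon^{-\frac p{p-1}-\max\{0,\,3-2p\}}\Big).
$$

**Remark 1.**

1. The problem in Theorem 1 is fixed before the hyperparameters and the rule. At $\rho=0$, it shows that the rate of [1] for Lipschitz gradients is tight for Muon tuned to the instance.
2. The threshold $3/2$ has a simple interpretation. A large outlier of size $X$ starts an oscillation of amplitude about $\sqrt{\kappa X}$, and the perturbation needs about $X/a$ steps to stop it. The accumulated gradient norm thus scales as $X^{3/2}$.
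3. Gradient transport has radius at most $\rho$ only if $\kappa(K-1)\le a$. Together with (4) below, this forces $BT\ge c\Delta n/(1+A)$ on the problem of Theorem 1. At fixed radius, Brake-and-Steer improves on this by a factor of order $A^{\theta-1}$.

### 5.1 SOMA Analysis

**Theorem 3 (Acceleration by SOMA).** *Let Assumptions 1 and 3 hold with $d\ge2$, and let $\gamma\in(0,1]$. There is $A_0=A_0(p,d,\gamma)$ with the following property. If $A_0\varepsilon/L\le\rho\le\rho_{\max}$, then SOMA with*

$$
K=A^2,\qquad B=\lceil n/K\rceil,\qquad \eta=\frac{\varepsilon}{LA^p},\qquad T=\lceil\Delta A^p\rceil
$$

*satisfies*

$$
\mathcal E_T\le C(\varepsilon+L_0\rho),\qquad BT\le C\,\frac{\Delta n}{A^{2-p}}.
$$

**Corollary 2.** *Fix $p\in(1,2)$, $L,D,\sigma,\gamma$ and $\rho\in(0,\rho_{\max}]$. On the problem of Theorem 1(b) with $d=2$, SOMA attains $\varepsilon$-stationarity with $O(n\varepsilon^{-p})$ samples as $\varepsilon\to0$. Every tuning of Muon needs $\Omega(n\varepsilon^{-2})$.*

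**Remark 2.** The floor in Theorem 3 involves only the curvature of the river. The proof shows that subtracting the momentum in SOMA's rule creates a negative feedback loop, which keeps the valley momentum aligned with the current gradient. The proved exponent $2-p$ is largest for the heaviest tails, in qualitative agreement with the experiments of [1]. As $p\to1$, both $2-p$ and the limit $\theta$ for all stale rules tend to one.

## 6 Conclusion

On river-valley objectives, the sample complexity of sharpness-aware Muon depends polynomially on the perturbation rule. Under $p$-BCM noise, the best gain at a fixed radius has exponent $\min\{2,2p-1\}$. Under stable valley noise in dimension at least two, SOMA gains an exponent of at least $2-p$, and we do not prove that this exponent is sharp. Anisotropic or higher-rank valleys, step-size schedules and finite Newton–Schulz iterations are not covered.

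# Supplementary Material

We use four standard facts.

- **(F1)** Independent centered Euclidean random vectors satisfy $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ for $p\in[1,2]$ (von Bahr–Esseen; see [10]).
- **(F2)** Partial sums of independent symmetric vectors satisfy $\mathbb P(\max_{i\le\ell}|S_i|>y)\le2\mathbb P(|S_\ell|>y)$ (Lévy).
- **(F3)** The law in Assumption 3 has density $\asymp\sigma^p(\sigma+|v|)^{-d-p}$ [19]. A sum $\sum w_j\xi_j$ of independent copies has the law of $(\sum|w_j|^p)^{1/p}\xi$.
- **(F4)** If $v\ne0$, then $|\operatorname{dir}(v')-\operatorname{dir}(v)|\le2|v'-v|/|v|$.

## A Lower Bound under Heavy-Tailed Gradient Noise

### A.1 Proof of Theorem 1

**The instance.** Let $R=D/(16\varepsilon)$, $V_0=0$ and $|x_0|=2\varepsilon$. Let $g'$ equal $-4\varepsilon$ on $(-\infty,R]$, equal $0$ on $[2R,\infty)$, and be affine in between. Then $f$ is convex, $L_0=64\varepsilon^2/D$, and the initial gap is $3D/8+2\varepsilon^2/L\le D$.

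The river noise is $Z=8\varepsilon(1-\Xi/\pi_0)$, where $\Xi$ is Bernoulli with mean $\pi_0$ and $\pi_0^{p-1}=2(8\varepsilon/\sigma)^p\le1$. Thus $\pi_0\asymp1/n$, $\mathbb EZ=0$, and $\mathbb E|Z|^p\le2(8\varepsilon)^p\pi_0^{1-p}=\sigma^p$.

Put $\bar A=1+A$. Let $z=1$ if $p\ge3/2$ and $z=\bar A$ otherwise, so that $\bar A^\theta=\bar A^2z^{2p-3}$. Put

$$
J=z\varepsilon n,\qquad \pi_1=(\sigma/J)^p=z^{-p}/n .
$$

In case (a), let $\xi=\pm J$ with probability $\pi_1/2$ each, and $\xi=0$ otherwise. In case (b), $\xi$ is stable. In both cases $\xi$ is rotation invariant, and we take it independent of $Z$. Writing $\xi^{(1)}$ for its first coordinate, we have:

- **(N1)** If $w_1,\dots,w_N\in[0,2]$, then $\mathbb P(|\sum w_j\xi_j|>J/100)\le CN\pi_1$.
- **(N2)** If $w_1,\dots,w_N\in[\frac12,1]$ and $N\pi_1\le1$, then $\mathbb P(\sum w_j\xi^{(1)}_j\ge J/2)\ge cN\pi_1$.

In case (b), both follow from (F3). In case (a), (N1) follows from (F1) and Markov's inequality. For (N2), use the event that exactly one $\xi_j$ is nonzero and that it is positive.

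Assume from now on that $\mathcal E_T\le\varepsilon$.

**Constraints on the hyperparameters.** We claim that

$$
B\min\{K,T\}\ge cn,\qquad \kappa T\ge\Delta\varepsilon/16,\qquad \kappa\le3\varepsilon. \tag{4}
$$

For $t\le T$, let $H_t=\sum_{k<t}\beta^k\le\min\{K,T\}$. Give each sample $j$ of batch $i\le t$ the weight $w_j=\beta^{t-i}$. Since $g'\ge-4\varepsilon$ everywhere, the river momentum $\mu_t$ satisfies, under any perturbation,

$$
\mu_t\ge4\varepsilon\Big(H_t-\frac2{\pi_0B}\sum_jw_j\Xi_j\Big).
$$

Put $y=\pi_0BH_t/2$. We have $\mathbf 1\{\sum w_j\Xi_j\ge y\}\le\sum\Xi_j\sqrt{w_j/y}$ and $\sum_{k<t}\beta^{k/2}\le2H_t$. Hence

$$
\mathbb P(\mu_t\le0)\le2\pi_0BH_t/\sqrt y=\sqrt{8\pi_0BH_t}.
$$

Suppose $\pi_0B\min\{K,T\}\le1/128$. Then these probabilities are at most $1/4$. The event $V_t>0$ requires $\mu_i\le0$ for more than half of the indices $i\le t$, so it has probability at most $1/2$. Thus $\mathbb E|g'(V_t)|\ge2\varepsilon$ for all $t<T$, a contradiction. This proves the first claim.

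If $\eta T\le R$, then $|g'(V_t)|=4\varepsilon$ throughout the run. This proves the second claim.

For the third claim in case (a), note that $x_t\in x_0+\kappa\mathbb Z$. This set misses $[-\varepsilon,\varepsilon]$ if $\kappa>3\varepsilon$. In case (b), the rule is stale and $\zeta_t$ has a density, so $m_t\ne0$ almost surely for $t\ge2$. Thus $|x_{t-1}|+|x_t|\ge\kappa$ for $t\ge2$. Also $T\ge6$, because $\|\nabla f(W_0)\|_*=6\varepsilon$. Therefore $T\varepsilon\ge\kappa\lfloor(T-1)/2\rfloor\ge\kappa T/3$.

**Choice of scales.** Let $\Lambda=\kappa n/(B\varepsilon)$. By (4), $BT\ge\Delta n/(16\Lambda)$, so it suffices to show $\Lambda\le C\bar A^\theta$. Since $\bar A^2/z\le\bar A^\theta$, we may assume $\Lambda z\ge C_1\bar A^2$ for a large constant $C_1$. Put

$$
X=J/B,\qquad \tau=\lfloor c_1X/(\bar A\varepsilon)\rfloor,\qquad \ell=\lfloor\sqrt{X/\kappa}\rfloor .
$$

By (4) and $1\le z\le\bar A$, a small enough constant $c_1\le1/100$ ensures

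$$
\tau\le\tfrac14\min\{K,T\},\qquad \tau(a+\kappa)\le3c_1X,\qquad \tau B\pi_1\le c_1 .
$$

In particular $\beta^\tau\ge3/4$. We also take $c_1$ so small that the bound in (N1) is at most $1/4$ when $N\le\tau B$.

Since $\kappa X=\Lambda z\varepsilon^2$ and $\kappa\le3\varepsilon$, we have

$$
\sqrt{X/\kappa}\ge\sqrt{C_1}/3,\qquad X/(\bar A\varepsilon)\ge\sqrt{C_1}\sqrt{X/\kappa}.
$$

Taking $C_1$ large therefore gives $\ell\ge2$ and $\tau\ge2\ell$.

**Outliers create energy that persists.** Let $Y_t=|m_t|+|x_{t-1}|^2/(2\kappa)$. If $m_t\ne0$, put $\hat o_t=o_t$. Otherwise let $\hat o_t$ be an $\mathcal F_t$-measurable unit vector with $\langle\hat o_t,x_t\rangle\ge0$. In both cases,

$$
\langle\hat o_t,x_t\rangle\ge\frac{|x_{t-1}|^2-|x_t|^2}{2\kappa}-\kappa .
$$

Using $|m_{t+1}|\ge\langle\hat o_t,m_{t+1}\rangle$ and (2), we obtain, for $t\ge1$,

$$
Y_{t+1}\ge\beta Y_t-(a+\kappa)+\langle\hat o_t,\zeta_{t+1}\rangle .
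$$

By rotation invariance, the projections onto $\hat o_t$ of the samples in batch $t+1$, taken over all $t$, are i.i.d. copies of $\xi^{(1)}$. Iterate the inequality $\tau$ times and apply (N2) with $N=\tau B$. For every $t>\tau$, this gives

$$
\mathbb P(Y_t\ge X/4)\ge c\tau B\pi_1\ge c\,z^{1-p}/\bar A. \tag{5}
$$

**Energy forces a large gradient.** Condition on $\mathcal F_t$ and suppose $Y_t\ge X/4$. We claim that, with conditional probability at least $1/2$,

$$
\sum_{i=-1}^{\ell}|x_{t+i}|\ge\kappa\ell^2/200. \tag{6}
$$

If $|m_t|<X/8$, then $|x_{t-1}|\ge\sqrt{\kappa X}/2\ge\kappa\ell/2$. Steps have length at most $\kappa$, so at least $\ell/4$ terms of the sum are at least $\kappa\ell/4$. This gives (6).

Now suppose $|m_t|\ge X/8$. For $i\le\ell$,

$$
\beta^{-i}m_{t+i}-m_t=\sum_{j=1}^i\beta^{-j}(x_{t+j-1}+e_{t+j}+\zeta_{t+j}),\qquad \beta^{-j}\le2 .
$$

By (F2) and (N1), with probability at least $1/2$ the noise contributes at most $X/100$ for every $i\le\ell$. The perturbations contribute at most $2\ell a\le X/100$. If (6) fails, the $x$ terms also contribute at most $X/100$.

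In that event the right side has norm at most $|m_t|/4$, so $\langle o_{t+i},o_t\rangle\ge1/2$ for all $i\le\ell$. Then $\langle x_{t+i},o_t\rangle$ falls by at least $\kappa/2$ per step. Pairing $i$ with $\ell-i$ gives $\sum_{i=0}^\ell|x_{t+i}|\ge\kappa\ell^2/8$, contradicting the failure of (6).

**Closing Arguments.** Combine (5) and (6), and sum over $\tau<t\le T-1-\ell$. There are at least $T/2$ such indices, and each $x_i$ is counted at most $\ell+2$ times. Therefore

$$
\varepsilon\ge c\,\kappa\ell\,\frac{z^{1-p}}{\bar A}\ge c\,\varepsilon\sqrt{\Lambda}\,\frac{z^{3/2-p}}{\bar A}.
$$

Hence $\Lambda\le C\bar A^2z^{2p-3}=C\bar A^\theta$. ∎

## B Convergence Analysis of Brake-and-Steer

The river is handled by the usual momentum argument, as in [1, 15].

**Lemma 1 (River).** *Let Assumption 1 and either noise assumption hold. Suppose $KB\ge n$, $\kappa=\varepsilon\Lambda/K$ with $0<\Lambda\le\Delta$, and $T\ge K\Delta/\Lambda$. Then every rule of radius $\rho$ satisfies*

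$$
\frac1T\sum_{t<T}\mathbb E\|\nabla g(V_t)\|_*\le C\big(\varepsilon+L_0\rho+\varepsilon L_0\Lambda/L\big).
$$

*Proof.* Let $N_t$ be the river part of $M_t/K$. By smoothness,

$$
g(V_t)\le g(V_{t-1})-\eta\|\nabla g(V_{t-1})\|_*+2\eta\|N_t-\nabla g(V_{t-1})\|_*+L_0\eta^2/2 .
$$

Unroll $N_t$ and separate the noise, the perturbation, the lag and the initialization. By (F1),

$$
\mathbb E\|N_t-\nabla g(V_{t-1})\|_*\le2\sigma(KB)^{-\frac{p-1}p}+L_0\rho+L_0\eta K+\beta^t\|\nabla g(V_0)\|_* .
$$

The first term is at most $2\varepsilon$, and $L_0\eta K=\varepsilon L_0\Lambda/L$. Smoothness also gives $\|\nabla g(V_0)\|_*^2\le2L_0D$. Since $K/T\le\Lambda/\Delta\le1$, the last term averages to at most $\sqrt{2L_0D\Lambda/\Delta}=\varepsilon\sqrt{2L_0\Lambda/L}$. Sum the descent inequality and use $D/(\eta T)\le\varepsilon$. ∎

### B.1 Proof of Theorem 2

Lemma 1 applies with $\Lambda=A^\theta\le A^2\le\Delta$, and $\rho\le\varepsilon\Lambda/L$. It remains to show that $T^{-1}\sum_{t<T}\mathbb E|x_t|\le C\varepsilon$.

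The parameters give $T\ge K\ge64$ and, using (F1) for the last bound,

$$
\kappa\le\varepsilon\le a/8,\qquad \kappa K\ge a,\qquad \sqrt{\kappa aK}\,K^{1-p}\le\varepsilon,\qquad \mathbb E|\zeta_t|^p\le(a/300)^p. \tag{7}
$$

The third bound holds because $\kappa aK=\varepsilon^2A^{\theta+1}$, $K^{1-p}\le A^{-p}$ and $\theta\le2p-1$.

Define

$$
Y_t=|m_t|+\frac{|x_t|^2}{2\kappa}+\frac{a|x_t|}{4\kappa},\qquad h(y)=\min\{\kappa y/a,\sqrt{\kappa y}\}.
$$

The function $h$ is increasing, concave and subadditive, and $|x_t|\le4h(Y_t)$. Also $h(Y_0)\le2|x_0|$ and $|x_0|^2\le2LD$. The choice of $T$ therefore gives

$$
\frac{Y_0h(Y_0)}{aT}\le C\,\frac{|x_0|^2(1+|x_0|/a)}{\kappa T}\le C\varepsilon. \tag{8}
$$

**One-step drift.** From $|m_{t+1}|=\langle o_{t+1},m_{t+1}\rangle$ and (2),

$$
Y_{t+1}-Y_t\le|\beta m_t+e_{t+1}|-|m_t|+|\zeta_{t+1}|+\frac\kappa2+\frac a4\cdot\frac{|x_{t+1}|-|x_t|}\kappa .
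$$

The first term equals $\beta|m_t|-a/2$ when braking and is at most $a/16$ when steering. The last term is at most $a/4$. Thus, at every step,

$$
Y_{t+1}-Y_t\le-|m_t|/K+a+|\zeta_{t+1}|. \tag{9}
$$

Let $b_t=20(\kappa+|\hat x_t-x_t|)$. Let $I_t$ be the indicator that the rule steers and $|x_t|<b_t$. If it steers and $I_t=0$, then $m_{t+1}=x_t+\frac a{16}\operatorname{dir}(\hat x_t)+\zeta_{t+1}$, and two applications of (F4) give

$$
|o_{t+1}-\operatorname{dir}(x_t)|\le\tfrac15+32|\zeta_{t+1}|/a .
$$

Consequently,

$$
\frac{|x_{t+1}|-|x_t|}\kappa\le-\langle o_{t+1},\operatorname{dir}(x_t)\rangle+\frac\kappa{2|x_t|}\le-\frac34+\frac{32|\zeta_{t+1}|}a .
$$

In this case, and also when braking, $Y_{t+1}-Y_t\le-a/16+9|\zeta_{t+1}|$. Using (9) when $I_t=1$, we obtain

$$
Y_{t+1}-Y_t\le v_{t+1}:=-a/16+2aI_t+9|\zeta_{t+1}|. \tag{10}
$$

By (7), $\mathbb E[v_{t+1}\mid\mathcal F_t]\le-a/32+2aI_t$ and $\mathbb E|v_{t+1}|^p\le Ca^p$.

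Let $y_1=C_2aK$, where $C_2\ge2$ is a large absolute constant fixed below. Put $\bar h(y)=h(\min\{y_+,6y_1\})$. Then

$$
\tfrac14|x_t|\le\underbrace{\bar h(Y_t)}_{\text{Term A}}+\underbrace{\sqrt{\kappa Y_t}\,\mathbf 1\{Y_t>6y_1\}}_{\text{Term B}} .
$$

**Bound for Term A.** We first show that

$$
\bar h(y)\le C\varepsilon(y/a)^{p-1}\qquad(y\ge0). \tag{11}
$$

If $p\ge3/2$, the ratio $\bar h(y)/(y/a)^{p-1}$ is largest at $y=a^2/\kappa$. There it equals $a(\kappa/a)^{p-1}$, which is at most $\varepsilon$ because $\kappa/a=A/K\le A^{-1/(p-1)}$. If $p<3/2$, the ratio is largest at $y=6y_1$. There it is at most $C\sqrt{\kappa aK}K^{1-p}\le C\varepsilon$.

Let $\varphi(y)=\int_0^y\bar h$. This function is nonnegative and nondecreasing. Since $|\bar h(y+v)-\bar h(y)|\le\bar h(|v|)$,

$$
\varphi(y+v)\le\varphi(y)+\bar h(y)v+|v|\bar h(|v|).
$$

If $I_t=1$, then $|m_t|\le a$, so $h(Y_t)\le\kappa+2|x_t|\le3b_t$. Hence (10) and (11) give

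$$
\mathbb E\varphi(Y_{t+1})\le\mathbb E\varphi(Y_t)-\frac a{32}\mathbb E\bar h(Y_t)+6a\,\mathbb Eb_t+Ca\varepsilon .
$$

By (F1), $\mathbb E|\hat x_t-x_t|\le2\sigma(Bt)^{-(p-1)/p}$ for $t\ge1$. Also $|x_0|/T\le a/K\le\varepsilon$ and $BT\ge n$. So $\mathbb Eb_t$ averages to at most $C\varepsilon$. Telescoping, with $\varphi(Y_0)\le Y_0h(Y_0)$ and (8), bounds the average expectation of Term A by $C\varepsilon$.

**Bound for Term B.** Here we use the damping term in (9). Consider the block of times $jK\le t\le(j+1)K$, and put

$$
y=Y_{jK},\quad S_j=\sum_{jK<i\le(j+1)K}|\zeta_i|,\quad R_j=aK+S_j,\quad \omega(y)=\min\{y,K\sqrt{\kappa y}\}.
$$

We claim the pathwise inequality

$$
Y_{(j+1)K}\le y-\omega(y)/200+101R_j. \tag{12}
$$

By (9), $Y$ increases by at most $R_j$ between any two times in the block. So (12) holds if $y\le100aK$, or if $Y_t\le y/2$ somewhere in the block. Assume neither holds. Then $\kappa y\ge100a^2$, and at every time in the block

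$$
|m_t|\ge y/4\qquad\text{or}\qquad|x_t|\ge\sqrt{\kappa y}/2 .
$$

Let $\ell=\lfloor\frac14\min\{K,\sqrt{y/\kappa}\}\rfloor$, so that $\ell\sqrt{\kappa y}\ge\omega(y)/8$ and $\beta^\ell\ge1/2$. In the second alternative, $\langle x_{t+i},\operatorname{dir}(x_t)\rangle\ge\sqrt{\kappa y}/4$ for $0\le i\le\ell$. Unrolling (2) for $\ell$ steps then gives

$$
|m_t|+|m_{t+\ell}|\ge\omega(y)/64-R_j\qquad\big(jK\le t<(j+1)K-\ell\big).
$$

This also holds in the first alternative. Summing over these $t$ shows that

$$
\frac1K\sum_{jK\le t<(j+1)K}|m_t|\ge\omega(y)/200-R_j ,
$$

and (9) yields (12).

By (7), $\omega(y_1)\ge\sqrt{C_2}\,aK$. Fix $C_2$ so that $\omega(y_1)/400\ge202aK$. Put $\hat S_j=S_j\mathbf 1\{S_j>aK\}$ and $U_j=\max\{Y_{jK},2y_1\}$, and note that $R_j\le2aK+\hat S_j$. Using (12) when $y\ge y_1$ and (9) otherwise,

$$
U_{j+1}\le U_j-\tfrac1{400}\omega(U_j)\mathbf 1\{U_j\ge4y_1\}+101\hat S_j .
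$$

The function $\psi(y)=\sqrt{\kappa y}+y/K$ is increasing, concave and subadditive, and $\psi'(y)\omega(y)\ge\sqrt{\kappa y}/2$. Therefore

$$
\psi(U_{j+1})\le\psi(U_j)-c\sqrt{\kappa U_j}\,\mathbf 1\{U_j\ge4y_1\}+C\psi(\hat S_j). \tag{13}
$$

Inside the block, $Y_t\le U_j+y_1+\hat S_j$. Hence Term B is at most

$$
C\sqrt{\kappa U_j}\,\mathbf 1\{U_j\ge4y_1\}+C\psi(\hat S_j).
$$

On the event $S_j>aK$, we have $S_j\le2|S_j-\mathbb ES_j|$ and $\psi(S_j)\le\psi(aK)(S_j/(aK))^p$. By (F1) and (7),

$$
\mathbb E\psi(\hat S_j)\le C\psi(aK)K^{1-p}\le C\varepsilon .
$$

**Closing Arguments.** Telescope (13) over the first $\lceil T/K\rceil$ blocks. The average expectation of Term B is at most

$$
C\varepsilon+C\frac KT\big(\psi(U_0)-\psi(2y_1)\big).
$$

The second term vanishes unless $Y_0>2y_1$. In that case $K\psi(Y_0)\le2Y_0h(Y_0)/a$, and (8) bounds it by $C\varepsilon$. Finally, $KB\asymp n$ because $a\le\sigma$, which gives the sample count. ∎

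### B.2 Proof of Corollary 1

The lower bound is Theorem 1(a), since $2-\theta=\max\{0,3-2p\}$.

For the upper bound, let $C$ be the constant of Theorem 2. Apply that theorem with accuracy $\varepsilon'=\varepsilon/(2C)$ and radius $\rho'=\min\{\rho,\sigma/L,c\sqrt{D/L}\}$, choosing $T$ from the bound $|u_0-u^*|\le\sqrt{2D/L}$. For small $c$ and $\varepsilon$, we have $L\rho'/\varepsilon'\ge8$ and

$$
\frac{L_0}L\Big(\frac{L\rho'}{\varepsilon'}\Big)^\theta\le256C^2c^2\le1 .
$$

Thus $\mathcal E_T\le\varepsilon$ with $O(n\varepsilon^{\theta-2})$ samples. ∎

## C SOMA Analysis

Since $A\le\sigma/\varepsilon$, we have $n\ge A^2=K$, and so $n\le KB\le2n$. By (F3), the batch noise $\zeta$ is stable with scale $s=\sigma B^{-(p-1)/p}$, and $(s/a)^p\asymp A^{p-2}$. We take $A_0$ large throughout.

For $a/2\le|v|\le2a$, let $\vartheta$ be the angle between $v$ and $v+\zeta$. Then

$$
\mathbb E(1-\cos\vartheta)\asymp\mathbb E\sin^2\vartheta\asymp A^{p-2}. \tag{14}
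$$

Indeed, both integrands are at most $C\min\{1,|\zeta|^2/a^2\}$ by (F4). Both are at least $c$ when $\zeta$ lies within $a/10$ of a fixed vector of length $a$ orthogonal to $v$. Now apply (F3).

By rotation invariance, for every unit vector $P$,

$$
\mathbb E\operatorname{dir}(aP+\zeta)=(1-\delta)P,\qquad \delta\asymp A^{p-2},\quad\delta\le1 .
$$

The next lemma shows that, up to a corrector, the stale direction aligns with a fixed input $y$.

**Lemma 2 (Alignment).** *For $y\ne0$ and a unit vector $P$, put*

$$
z=\langle\operatorname{dir}(y),P\rangle,\qquad q=1-z^2,\qquad b=\min\Big\{1,\frac{|y|}{a\delta}\Big\},\qquad \chi(y,P)=\frac{z+c_2bq}\delta .
$$

*If the constant $c_2\in(0,1]$ is small enough, then $P'=\operatorname{dir}(aP+y+\zeta)$ satisfies*

$$
z+\mathbb E\chi(y,P')-\chi(y,P)\ge cb .
$$

*Proof.* Let $\hat y=\operatorname{dir}(y)$, let $\Pi$ project onto $\hat y^\perp$, and put $k=\min\{1,|y|/a\}$. Write $z',q'$ for the values of $z,q$ at $P'$.

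Since $d\ge2$, the line $aP+\zeta+\mathbb R\hat y$ almost surely misses the origin, and

$$
\frac d{d\tau}\big\langle\hat y,\operatorname{dir}(aP+\tau\hat y+\zeta)\big\rangle=\frac{|\Pi(aP+\zeta)|^2}{|aP+\tau\hat y+\zeta|^3}\ge0 .
$$

Integrate over $0\le\tau\le|y|$, keeping only the part with $\tau\le ka$ and $|\zeta|\le a$. There the denominator is at most $27a^3$. By symmetry and (F3),

$$
\mathbb E\big[|\Pi(aP+\zeta)|^2;|\zeta|\le a\big]=a^2q\,\mathbb P(|\zeta|\le a)+\mathbb E\big[|\Pi\zeta|^2;|\zeta|\le a\big]\ge ca^2(q+\delta).
$$

Hence $\mathbb Ez'\ge(1-\delta)z+ck(q+\delta)$, that is,

$$
z+(\mathbb Ez'-z)/\delta\ge ck(1+q/\delta). \tag{15}
$$

Next suppose $k\le1/2$, and let $v=aP+y$. By rotation invariance and (14),

$$
\mathbb E[P'P'^\top]=(1-\delta')\operatorname{dir}(v)\operatorname{dir}(v)^\top+\delta'I/d\qquad\text{with }\delta'\asymp\delta .
$$

Thus $\mathbb Eq'=(1-\delta')q_v+\delta'(1-1/d)$, where $q_v=a^2q/|v|^2\in[(1-2k)q,4q]$. If instead $k>1/2$, use $\mathbb Eq'-q\ge-q$. In both cases,

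$$
\mathbb Eq'-q\ge c\delta\,\mathbf 1\{k\le1/2\}-C(k+\delta)q. \tag{16}
$$

Add $c_2b/\delta$ times (16) to (15). Since $b(k+\delta)\le2k$, the negative term is absorbed by $ckq/\delta$ when $c_2$ is small. What remains is at least $ck+cc_2b\mathbf 1\{k\le1/2\}$, which is at least a constant multiple of $b$. ∎

### C.1 Proof of Theorem 3

The sample count follows from $KB\le2n$. Lemma 1 with $\Lambda=A^{2-p}\le A$ bounds the river error by $C(\varepsilon+L_0\rho)$. For the valley, we use

$$
\kappa=\varepsilon A^{-p},\qquad \frac aK=\frac\varepsilon A=\kappa A^{p-1},\qquad \frac1{K\delta}\asymp\frac\kappa\varepsilon,\qquad a^{2-p}\Big(\frac sK\Big)^p\asymp\kappa\varepsilon. \tag{17}
$$

**The feedback loop.** Write $e_t=aP_t$, and put

$$
\gamma'=\frac{\gamma\beta}{1-\gamma/K}\in[\gamma/2,1],\qquad \lambda=\frac{\gamma'}K,\qquad y_t=x_t-\lambda m_t .
$$

Substituting (2) into SOMA's rule gives

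$$
P_{t+2}=\operatorname{dir}(aP_{t+1}+y_t+\zeta_{t+1}),
$$

$$
y_{t+1}=\beta\tilde y_t+\frac{1-\gamma'}Kx_t-\kappa o_{t+1},\qquad \tilde y_t:=y_t-\frac\lambda\beta(aP_{t+1}+\zeta_{t+1}). \tag{18}
$$

For $t\ge1$, the vector $P_{t+1}$ is $\mathcal F_t$-measurable. It is almost surely a unit vector, because $P_2=P_1=\operatorname{dir}(x_0+\zeta_1)$ and the noise has a density.

Let $\nu_t=(1-\gamma')|x_t|$ and $w_t=|y_t|-\nu_t$. Then (18) gives

$$
w_{t+1}\le\beta(|\tilde y_t|-\nu_t)+2\kappa. \tag{19}
$$

**Reduction to $w_t$.** We have $o_t=\operatorname{dir}(x_t-y_t)$. If $w_t\le\gamma'|x_t|/2$, then $|y_t|\le(1-\gamma'/2)|x_t|$, and so $\langle x_t,o_t\rangle\ge\gamma'|x_t|/4$. Otherwise $|x_t|<2w_t/\gamma'$. In both cases,

$$
\langle x_t,o_t\rangle\ge\gamma'|x_t|/4-3(w_t)_+/\gamma' .
$$

Since $|x_{t-1}|^2\ge|x_t|^2+2\kappa\langle x_t,o_t\rangle$, it follows that

$$
\sum_{t=1}^T|x_t|\le C\frac{|x_0|^2}\kappa+C\sum_{t=1}^T(w_t)_+. \tag{20}
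$$

**Bound for $w_t$.** Let $\Phi(0)=0$ and $\Phi'(w)=\min\{w_+,a\}$. For $\nu\ge0$, the gradient of $y\mapsto\Phi(|y|-\nu)$ is $1$-Lipschitz and has norm at most $a$. The Taylor remainder at an increment $v$ is therefore at most $2\min\{|v|^2,a|v|\}$.

Fix $t\ge1$ and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For $v=\tilde y_t-y_t$, (F3), (17) and $1<p<2$ give

$$
\mathbb E_t\min\{|v|^2,a|v|\}\le C\big((a/K)^2+a^{2-p}(s/K)^p\big)\le C\kappa\varepsilon,\qquad \mathbb E_t|v|\le C\varepsilon/A. \tag{21}
$$

Convexity and smoothness of $\Phi$ give $\Phi(\beta w+2\kappa)\le\beta\Phi(w)+2\kappa\Phi'(w)+2\kappa^2$. Let $z_t=\langle\operatorname{dir}(y_t),P_{t+1}\rangle$. From (19), (21) and $\mathbb E\zeta=0$,

$$
\mathbb E_t\Phi(w_{t+1})\le\beta\Phi(w_t)-\lambda a\,\Phi'(w_t)z_t+2\kappa\Phi'(w_t)+C\kappa\varepsilon. \tag{22}
$$

The term containing $z_t$ has no fixed sign, so we add the corrector. Put $\Gamma(y,\nu,P)=\Phi'(|y|-\nu)\chi(y,P)$, with value zero at $y=0$, and

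$$
\mathcal L_t=\Phi(w_t)-\lambda a\,\Gamma(y_t,\nu_t,P_{t+1}).
$$

We have $|\chi|\le2/\delta$, $|\nabla_y\chi|\le C/(\delta|y|)$ almost everywhere, and $\Phi'(|y|-\nu)\le|y|$. Hence $\Gamma$ is $(C/\delta)$-Lipschitz in $(y,\nu)$ for $\nu\ge0$, uniformly in $P$.

By (17), $\lambda a/\delta\asymp\kappa A$. Replace $(y_{t+1},\nu_{t+1})$ by $(y_t,\nu_t)$ in the corrector of $\mathcal L_{t+1}$. By (18), the conditional expected cost of this replacement is at most

$$
C\kappa A\Big(\frac{|y_t|+|x_t|+a}K+\kappa\Big)\le C\kappa\Big(\varepsilon+\frac{(w_t)_++|x_t|}A\Big).
$$

Lemma 2 now applies with $y=y_t$. By (17), $\lambda ab\ge c\kappa\min\{A^{p-1},|y_t|/\varepsilon\}$. Combining this with (22) and $|y_t|\ge(w_t)_+$, we obtain, for a constant $c_3>0$,

$$
\mathbb E_t\mathcal L_{t+1}-\mathcal L_t\le-\frac{\Phi(w_t)}K-\kappa\Phi'(w_t)\Big(c_3\min\Big\{A^{p-1},\frac{(w_t)_+}\varepsilon\Big\}-2\Big)+C\kappa\Big(\varepsilon+\frac{(w_t)_++|x_t|}A\Big).
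$$

Take $c_3A_0^{p-1}\ge3$. We bound the first two terms on the right in three ranges.

- If $w_t\le3\varepsilon/c_3$, their sum is at most $C\kappa\varepsilon$.
- If $3\varepsilon/c_3<w_t\le a$, the second is at most $-\kappa w_t$.
- If $w_t>a$, the second is negative and the first is at most $-aw_t/(2K)\le-\kappa w_t/2$.

For large $A_0$, we conclude that

$$
\mathbb E_t\mathcal L_{t+1}-\mathcal L_t\le-\frac\kappa4(w_t)_++C\kappa\Big(\varepsilon+\frac{|x_t|}A\Big). \tag{23}
$$

**Closing Arguments.** We have $|\lambda a\Gamma|\le C\kappa A\,\Phi'(w_t)\le C\varepsilon\,\Phi'(w_t)$ and $\Phi\ge(\Phi')^2/2$. Hence

$$
-C\varepsilon^2\le\mathcal L_t\le2\Phi(w_t)+C\varepsilon^2 .
$$

Moreover, $w_1\le|x_0|+\kappa+\lambda(a+|\zeta_1|)$. The moment estimate in (21) therefore gives $\mathbb E\mathcal L_1\le C(|x_0|^2+\varepsilon^2)\le CLD$.

Sum (23) and insert the result into (20):

$$
\sum_{t=1}^T\mathbb E|x_t|\le C\frac{LD}\kappa+CT\varepsilon+\frac CA\sum_{t=1}^T\mathbb E|x_t| .
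$$

For large $A_0$, the last term is absorbed on the left. The initial term satisfies $|x_0|\le|x_0|^2/\kappa+\kappa$. Since $T\ge\Delta A^p=LD/(\kappa\varepsilon)$, the average valley error is at most $C\varepsilon$. ∎

### C.2 Proof of Corollary 2

Apply Theorem 3 with accuracy $\varepsilon/(2C)$. The error is at most $\varepsilon/2+64C\rho\varepsilon^2/D$, which is at most $\varepsilon$ for small $\varepsilon$. The sample count is $O(n\varepsilon^{-p})$.

The problem of Theorem 1(b) does not depend on $\rho$. That theorem with $\rho=0$ therefore gives the bound for Muon on the same problem. ∎
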